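# AFFINE BOUNDS, CERTAINTY EQUIVALENTS, AND DUALITY IN CONVEX PROGRAMS WITH STOCHASTIC RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the strong duality theorem of Ben-Tal and Teboulle for convex programs with a random right-hand side, under a corrected regularity condition. The proof needs one tangent line to the utility and the existence of subgradients in $\mathbb R^m$. A correction is unavoidable: under the coordinatewise condition printed in their 1985 report, dependent right-hand sides can produce a duality gap. The corrected condition asks that some value of the constraint map strictly exceed a point in the convex hull of the support. For independent components it coincides with the printed one. For nondecreasing utilities, we recover the printed theorem for every distribution for which it holds for all convex programs.

## KEY WORDS

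Stochastic Programming, Strong Duality, Optimized Certainty Equivalent, Subgradients, Slater Condition

## 1. INTRODUCTION

Let a program with stochastic right-hand side be given:

$$\text{(SP-RHS)}\qquad \inf\{g_0(x):\ g(x)\ge b\}.$$

Here $g_0:\mathbb R^n\to\mathbb R$ is convex, $g:\mathbb R^n\to\mathbb R^m$ has concave components, and $b$ is a random vector with support $B\subset\mathbb R^m$. Vector inequalities, strict or not, are componentwise.

For a utility $u$, Ben-Tal and Teboulle [1985] introduced the "new certainty equivalent" (NCE), now called the optimized certainty equivalent:

$$S(X)=\sup_{\eta\in\mathbb R}\{\eta+Eu(X-\eta)\}. \tag{1}$$

Shifting $\eta$ shows that $S(X+t)=S(X)+t$ for constant $t$. Hence $S$ turns the Lagrangian $g_0(x)+y^T(b-g(x))$ into

$$K(x,y)=g_0(x)+w(y)-y^Tg(x),\qquad\text{where } w(y)=S(y^Tb). \tag{2}$$

This leads to two deterministic problems:

$$\text{(NCE-P)}\quad \inf_x\sup_{y\ge0}K(x,y),\qquad\qquad \text{(NCE-D)}\quad \sup_{y\ge0}D(y),\quad D(y)=\inf_xK(x,y).$$

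The main theorem of their report (Theorem 8) asserts, for the utilities recalled in Section 2, that

$$\inf\text{(NCE-P)}=\max\text{(NCE-D)} \tag{3}$$

under the condition

$$\text{(S)}\qquad g(\hat x)>\underline b\ \text{ for some }\hat x,$$

where $\underline b_i\in[-\infty,\infty)$ is the infimum of the support of $b_i$.

**As printed, with no restriction on the joint distribution of $b$, this assertion is false.** Section 5 gives an example with primal value 1 and dual value 0. (All numbering refers to the report; we have not compared the journal text.) We prove (3), for every distribution and utility admitted in the report, under the condition

$$\text{(S*)}\qquad g(\hat x)\in C\ \text{ for some }\hat x,\qquad C=\{a\in\mathbb R^m:\ a>\beta\text{ for some }\beta\in\operatorname{conv}B\}.$$

Conditions (S) and (S\*) agree when $m=1$, when the $b_i$ are independent, and in other cases. If $u$ is nondecreasing on $\mathbb R$ and the two conditions differ for a given distribution, then the printed theorem fails for that distribution.

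The argument in the report has four stages:

1. a tail estimate, from Chebyshev's inequality and the inverse of $u'$;
2. a formula for $\nabla w$, from the implicit function theorem and differentiation under the expectation;
3. a limit theorem for $w$ along the coordinate axes;
4. a minimax theorem of Rockafellar [1964].

The exponential utility had been treated by Ben-Tal [1985]. Later work approaches duality for $S$ through $\phi$-divergences; see Ben-Tal and Teboulle [1987, 2007] and Boţ and Frătean [2010]. That route needs conjugate duality for integral functionals on a space of densities.

The proof below replaces the first three stages by one affine bound on $w$, and the fourth by two subgradient inequalities. It uses no minimax or duality theorem, no divergence representation, and no derivative of $w$.

Its ingredients have clear precedents. Obtaining a multiplier as a subgradient of a value function is the standard perturbation method of Rockafellar [1970, 1974]. The first step of our Lemma 1 gives, more directly, the bound in Lemma 2 of the report. The convex hull of the support plays a similar role in entropy minimization; see Csiszár [1975].

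Section 2 fixes the assumptions, and Sections 3 and 4 contain the proof. Section 5, which the proof does not use, shows why (S) has to be corrected.

## 2. PRELIMINARIES ON UTILITIES AND SUBGRADIENTS

The report works with the class $U_N^A$ of $C^2$ functions on an open interval that satisfy $u'>0$, $u''<0$, $u(0)=0$, $u'(0)=1$, and the following two assumptions:

- **A1.** $u$ is bounded above.
- **A2.** $u'$ tends to $+\infty$ at the left end of the interval.

We set $u=-\infty$ outside the interval.

Less is needed here. Let $\mathcal U$ be the class of concave functions $u:\mathbb R\to[-\infty,\infty)$ with $u(0)=0$ such that

$$k(q):=\sup_t\{u(t)-qt\}<\infty\qquad\text{for } q=0\text{ and for all }q\ge1 .$$

Then $U_N^A\subset\mathcal U$. Indeed, the case $q=0$ is A1. By A2 and $u'(0)=1$, each $q\ge1$ is the slope of a tangent line, and $u$ lies below its tangents.

As in the report (eq. (22) and Proposition 5 there), **$w$ is taken to be real-valued on $\mathbb R^m$**. Remark 2 removes this assumption for upper semicontinuous $u$. The function $w$ is concave, since it is the supremum over $\eta$ of $\eta+Eu(y^Tb-\eta)$, which is jointly concave in $(y,\eta)$.

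The only theorem used in the proof is the supporting hyperplane theorem, in the following form (Rockafellar [1970], Theorems 7.2 and 23.4).

**(H)** *If a convex function $f:\mathbb R^m\to[-\infty,\infty]$ is finite at $z_0$ and less than $+\infty$ near $z_0$, then there is $s\in\mathbb R^m$ with $f(z)\ge f(z_0)+s^T(z-z_0)$ for all $z$.*

## 3. AFFINE BOUNDS FOR THE CERTAINTY EQUIVALENT FUNCTIONAL

We call $(a,c)\in\mathbb R^m\times\mathbb R$ an *affine bound* if

$$w(y)\le y^Ta+c\qquad\text{for all }y\ge0. \tag{4}$$

The next result shows that every point of the open convex set $C$ is the slope of such a bound.

**Lemma 1.** *Let $u\in\mathcal U$. For every $a\in C$ there is $c\in\mathbb R$ such that (4) holds.*

**Proof:** Suppose first that $p=\Pr(b\le a)>0$. For $y\ge0$ and $\eta\in\mathbb R$,

$$u(y^Tb-\eta)\le\begin{cases}(y^Ta-\eta)/p+k(1/p)&\text{if }b\le a,\\ k(0)&\text{otherwise.}\end{cases}$$

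Take expectations and add $\eta$. On the right $\eta$ cancels, and we obtain (4) with $c=p\,k(1/p)+(1-p)k(0)$.

A general $a\in C$ is a finite convex combination of points $a^j=\beta^j+\delta$, with $\beta^j\in B$ and a vector $\delta>0$. The set $\{\beta:\beta\le a^j\}$ is a neighborhood of the support point $\beta^j$, so $\Pr(b\le a^j)>0$. The same convex combination of the bounds for the $a^j$ gives (4) for $a$. □

## 4. STRONG DUALITY FOR STOCHASTIC RHS PROGRAMS

**Theorem 1.** *Let $g_0$ be convex, $g_1,\dots,g_m$ concave, $u\in\mathcal U$, and $w$ real-valued. If* (S\*) *holds, then*

$$\inf\text{(NCE-P)}=\max\text{(NCE-D)},$$

*where the common value may be $-\infty$.*

**Proof:** Define

$$v(z)=\inf_x\sup_{y\ge0}\{K(x,y)+y^Tz\},\qquad z\in\mathbb R^m .$$

The function $v$ is nondecreasing, and it is convex because the supremum is jointly convex in $(x,z)$. The primal value is $v(0)$, and clearly $D(y)\le v(0)$ for all $y\ge0$. So we need $y^*\ge0$ with $D(y^*)\ge v(0)$, and we may assume $v(0)>-\infty$.

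For any affine bound $(a,c)$ and any $x$, substituting (4) into (2) gives

$$v(z)\le g_0(x)+c\qquad\text{whenever } z\le g(x)-a. \tag{5}$$

We use this inequality twice.

First, choose $a\in C$ with $a<g(\hat x)$, which is possible since $C$ is open. By Lemma 1 and (5) with $x=\hat x$, the function $v$ is bounded above near $0$. Thus (H) gives $y^*$ with

$$v(z)\ge v(0)+z^Ty^*\qquad\text{for all }z. \tag{6}$$

Taking $z=-e_i$, with $e_i$ the $i$-th unit vector, and using monotonicity shows that $y^*\ge0$.

Second, (H) applied to $-w$ at $y^*$ gives an affine bound $(a^*,c^*)$ with $w(y^*)=y^{*T}a^*+c^*$. For arbitrary $x$, put $z=g(x)-a^*$ in (5) and (6):

$$v(0)\le g_0(x)+c^*-y^{*T}\big(g(x)-a^*\big)=K(x,y^*).$$

Hence $v(0)\le D(y^*)$. □

We now return to the printed condition (S), which (S\*) always implies.

**Corollary 1.** *In Theorem 1,* (S\*) *may be replaced by* (S) *provided that*

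$$\text{every } r\in\mathbb R^m \text{ with } r>\underline b \text{ belongs to } C. \tag{7}$$

*Property (7) holds if $\underline b\in B$ or if $B$ is a Cartesian product of subsets of $\mathbb R$. In particular, it holds if $m=1$ or if the $b_i$ are independent.*

**Proof:** Under (7), (S) implies (S\*). In each listed case, given $r>\underline b$, there is $\beta\in B$ with $\beta<r$: take $\beta=\underline b$, or choose the coordinates of $\beta$ separately. □

**Remark 1.** Condition (S\*) served only to supply an affine bound with $a<g(\hat x)$. The report's argument passes through its condition (36), namely $\nabla w(\hat y)<g(\hat x)$ for some $\hat x$ and $\hat y>0$. In that case the tangent plane to $w$ at $\hat y$ is such a bound. So our proof also covers every program satisfying (36).

**Remark 2.** If $u\in\mathcal U$ is upper semicontinuous (for instance, finite on $\mathbb R$), Theorem 1 holds for every random vector $b$, even if $w$ takes the value $-\infty$.

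To see this, note that $F(y,\eta)=\eta+Eu(y^Tb-\eta)$ is upper semicontinuous by Fatou's lemma. Choose $\rho$ with $p=\Pr(\|b\|\le\rho)>0$. The computation in Lemma 1, with slope $2/p$ on this event, gives $F\le 2\rho\|y\|-\eta+\text{const}$. Since also $F\le\eta+k(0)$, we have

$$F(y,\eta)\le 2\rho\|y\|-|\eta|+\text{const}.$$

Thus $w<\infty$. If $y_j\to y$ and $F(y_j,\eta_j)>\alpha$ for a real $\alpha$, then the $\eta_j$ are bounded, and a convergent subsequence gives $w(y)\ge\alpha$. So $w$ is upper semicontinuous and concave, with $w(0)\ge0$. Such a function is the infimum of its affine majorants (Rockafellar [1970], Theorem 12.1). In the last step of the proof, let $(a^*,c^*)$ range over these majorants and take the infimum.

## 5. THE CASE OF DEPENDENT RIGHT-HAND SIDES

We first show that (S) does not rule out a duality gap. The deterministic data below come from the classical example usually attributed to Duffin.

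**Example.** Let $n=m=2$ and $u(t)=1-e^{-t}$, so that $u\in U_N^A$. Let $b$ equal $(1,-1)$ or $(-1,1)$, each with probability $1/2$. Maximizing in (1) gives

$$w(y)=-\log Ee^{-y^Tb}=-\log\cosh(y_1-y_2).$$

Take

$$g_0(x)=e^{x_2},\qquad g_1=g_2=-\gamma,\qquad \gamma(x)=\sqrt{x_1^2+x_2^2}-x_1\ge0 .$$

The program is convex, and (S) holds because $g(0)=(0,0)>(-1,-1)=\underline b$. Here

$$K(x,y)=e^{x_2}+(y_1+y_2)\gamma(x)-\log\cosh(y_1-y_2).$$

If $\gamma(x)>0$, letting $y_1=y_2\to\infty$ gives $\sup_{y\ge0}K(x,y)=\infty$. If $\gamma(x)=0$, then $x_2=0$ and the supremum is $1$. On the dual side, letting $x_1\to+\infty$ and then $x_2\to-\infty$ gives $D(y)=-\log\cosh(y_1-y_2)$. Therefore

$$\inf\text{(NCE-P)}=1,\qquad \max\text{(NCE-D)}=0. \qquad\square$$

The step that fails in the report is the passage from (37) to (36). Inequality (37) makes each partial derivative of $w$ small at a point of its own, whereas (36) needs one point serving all of them. In the example $\partial_1w+\partial_2w=0$ and $g_1+g_2\le0$ everywhere, so (36) never holds.

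The last result shows that, for nondecreasing utilities, no point can be added to the set $C$ in (S\*). It adapts the textbook program $\inf\{x: x^2\le0\}$, which has no Lagrange multiplier.

**Theorem 2.** *Let $u\in\mathcal U$ be nondecreasing on $\mathbb R$, let $w$ be real-valued, and let $r\notin C$. For the convex program with $n=1$ and*

$$g_0(x)=x,\qquad g_i(x)=r_i-x^2\quad(i=1,\dots,m),$$

*we have $g(0)=r$, and* (NCE-D) *has no maximizer. Consequently, for such $u$ and $b$, condition* (S) *implies (3) for all convex programs if and only if (7) holds.*

**Proof:** Separating $r$ from the open convex set $C$ gives $d\ne0$ with $d^Ta\ge d^Tr$ for all $a\in C$. Since $C+\mathbb R^m_+\subset C$, we have $d\ge0$. Since $B$ lies in the closure of $C$, we have $d^Tb\ge d^Tr$ almost surely. As $u$ is nondecreasing,

$$w(y+d)\ge S(y^Tb+d^Tr)=w(y)+d^Tr. \tag{8}$$

Minimizing $K(\cdot,y)$ gives $D(0)=-\infty$ and

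$$D(y)=w(y)-y^Tr-\frac1{4\sum_i y_i}\qquad\text{for } 0\ne y\ge0 .$$

By (8), $D(y+d)>D(y)$ for every $y\ge0$, so there is no maximizer.

If (7) fails, choose $r>\underline b$ outside $C$. The program above then satisfies (S) but not (3). If (7) holds, Corollary 1 applies. □
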